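# Self-Predictive Learning on Deterministic Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive learning is usually explained as a search for the top eigenvectors of a symmetric transition matrix. We ask what it learns when the transition matrix is a permutation. Such a chain is deterministic and usually irreversible, and all its eigenvalues and singular values have modulus one. We show that the trace objective of Tang et al. (2023) is nevertheless monotone. For every irreducible deterministic chain, and for all but a vanishing fraction of permutations, we determine the outcome for every representation size and almost every initialization. If some cycle has even length, learning converges exponentially to an exact latent model. If all cycles are odd, the only alternative is that one feature direction rotates forever while the others become exact. On a single cycle, every set of Fourier frequencies of the right dimension is an attractor. Adding a holding probability above one half makes the lowest frequencies win, and this threshold is sharp. In contrast, bidirectional self-predictive learning on a permutation maximizes its objective while each of its representations remains uniformly random.

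## 1. Introduction

A self-predictive agent trains its representation together with a latent model that predicts the representation of the next state (Schwarzer et al., 2021). Tang et al. (2023) reduced this procedure to a differential equation. They proved that, for a symmetric transition matrix, it increases a trace objective whose maximizers are the top eigenvectors. They also gave a non-symmetric example where it makes little progress. As a remedy they proposed a bidirectional algorithm, whose objective is monotone for every doubly stochastic matrix.

The extreme points of the doubly stochastic matrices are the permutations. These are exactly the deterministic chains that preserve the uniform distribution. They also appear in the experiments of Tang et al., whose non-symmetric test matrices mix a random permutation with a dense matrix. In those experiments the trace objective improved substantially, for reasons their theory does not cover.

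What does self-predictive learning find on a permutation? Ranking eigenvalues or singular values by magnitude gives no prediction, since they all tie. The update is not a gradient flow, and it can have periodic orbits. We answer the question without changing the algorithm.

**Monotonicity without symmetry.** The trace objective is non-decreasing for every permutation, and for every mixture of a permutation with the identity. Every trajectory converges in a suitable rotating frame (Section 3.1).

**Global convergence to an exact model.** We classify the second-order critical points and determine which ones attract a set of positive measure. The answer depends on the parity of the cycle lengths (Section 3.2). To our knowledge, this is the first almost-sure global convergence theorem for these dynamics on a class of irreversible chains at every representation size.

**A threshold for frequency selection.** On a deterministic cycle any frequencies can be learned. If the chain stays in place with probability above $1/2$, the lowest frequencies are learned almost surely. No smaller threshold works (Section 4).

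**One representation can beat two.** On permutations, neither representation of the bidirectional algorithm, taken alone, acquires any information about the chain (Section 5).

## 2. Background

Fix a policy on $n$ states, with transition matrix $P$, and a representation size $1\le k<n$. We write $[X,Y]=XY-YX$ and use the Frobenius inner product and norm for matrices.

We use the setting of Tang et al. (2023). The first state is uniform, the linear predictor is optimal at all times, and no gradient flows through the target. The representation $\Phi_t\in\mathbb R^{n\times k}$ starts with orthonormal columns and follows

$$
M_t=\Phi_t^TP\Phi_t,\qquad \dot\Phi_t=(I-\Phi_t\Phi_t^T)P\Phi_tM_t^T. \tag{1}
$$

The columns remain orthonormal. The *trace objective* is

$$
f=\|M\|^2=\operatorname{tr}(\Pi P\Pi P^T),\qquad \Pi=\Phi\Phi^T .
$$

We view $f$ as a function on the Grassmannian of rank-$k$ orthogonal projections, and write $V$ for the range of $\Pi$. A critical point is *second-order critical* if its Hessian is negative semidefinite. Probabilities and "almost every" refer to the uniform distribution of $\Phi_0$.

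Throughout, $S$ is a permutation matrix and $L$ is the length of its longest cycle. For $P=S$, the latent prediction loss is

$$
\tfrac1n\|P\Phi-\Phi M\|^2=\tfrac1n(k-f).
$$

Hence $f=k$ exactly when $V$ is invariant under $P$. In that case $P^h\Phi=\Phi M^h$ for every horizon $h$, and we call the latent model *exact*.

## 3. Learning dynamics on deterministic chains

### 3.1 Monotonicity of the trace objective

Our first result allows a holding probability $\alpha$. All proofs are in the appendices.

**Theorem 1.** *Let $P=\alpha I+(1-\alpha)S$ with $0\le\alpha<1$. Put $c=\alpha/(1-\alpha)$ and*

$$
\Omega=[S\Pi S^T,\Pi]+c\,(S\Pi-\Pi S^T).
$$

*Along every solution of (1),*

$$
\dot f=\tfrac12(1-\alpha)^4\,\|[S,\Omega]\|^2\ge0 .
$$

*There are orthogonal matrices $g_t$ commuting with $S$ such that $g_t^T\Pi_tg_t$ converges to a critical point of $f$. For almost every $\Phi_0$, this limit is second-order critical.*

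For $\alpha=0$ there is a simple picture. Each subspace in the ring $V,SV,S^2V,\dots$ moves toward the next one. The ring tightens, but it may keep spinning, and $g_t$ removes the spin.

### 3.2 Convergence to an exact latent model

A ring of subspaces could settle into a twisted configuration with large prediction error. The next lemma shows that at most one dimension can be lost in this way, whatever the values of $n$ and $k$.

**Lemma 2.** *Let $P=S$. Every second-order critical point is of one of the following types.*

1. *$V$ is invariant, and $f=k$.*
2. *All cycles are odd and $L\ge3$. The space $V$ is the orthogonal sum of an invariant subspace of dimension $k-1$ and a line in a plane that $S$ rotates by $\pi-\pi/L$. Here $f=k-\sin^2(\pi/L)$.*
3. *Some cycle length is divisible by four, and $f=k-1$.*

Points of type 3 are degenerate, and the usual strict-saddle argument does not exclude them. We exclude them under the following condition.

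**Assumption 1.** At least one of the following holds:

- $S$ is a single cycle;
- no cycle length is divisible by four;
- every open quarter of the unit circle contains a simple eigenvalue of $S$.

The first case covers all irreducible deterministic chains. The third holds for a fraction $1-o(1)$ of all permutations as $n\to\infty$ (Appendix C.3).

**Theorem 3.** *Let $P=S$. For almost every $\Phi_0$, $\lim_t f(\Phi_t)\ge k-1$. Under Assumption 1, the following also hold.*

*(a) If some cycle has even length, then almost every solution converges exponentially to a representation with an exact latent model.*

*(b) If all cycles are odd, then almost every solution either converges as in (a) or approaches the set of points of type 2. For $L\ge3$ the second outcome has positive probability, and it satisfies*

$$
f(\Phi_t)\to k-\sin^2(\pi/L),\qquad \|\dot\Phi_t\|\to\tfrac12\sin(2\pi/L).
$$

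**Remarks on parity.** When all cycles are odd, every exact model has $\det M=1$. Once $f>k-1$, the predictor can never again be singular. A trajectory that crosses this level with $\det M<0$ therefore cannot converge to an exact model. Under Assumption 1, the theorem shows that this sign is almost surely the only obstruction.

On a single cycle, the invariant subspaces are sums of real Fourier modes.

**Corollary 4.** *Let $P$ be an $n$-cycle. Every $k$-dimensional invariant subspace is asymptotically stable, and so is learned with positive probability. If $n$ is even, the law of the learned set of frequencies is invariant under $\theta\mapsto\pi-\theta$.*

For odd $n$ this gives $\binom{(n-1)/2}{\lfloor k/2\rfloor}$ distinct exact attractors. For even $n$, high frequencies are learned exactly as often as low ones.

## 4. Extensions to stochastic chains

**Lazy chains.** Call $V$ *principal* if it is spanned by eigenvectors of $P+P^T$ belonging to the $k$ largest eigenvalues.

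**Theorem 5.** *Let $P=\alpha I+(1-\alpha)S$, where $S$ is any permutation and $1/2<\alpha<1$. Almost every solution of (1) approaches the set of principal subspaces. For every $0\le\alpha<1/2$ this conclusion fails when $S$ is an $n$-cycle, $n\ge3$ and $k=2$.*

On a directed cycle with $\alpha>1/2$ and odd $k$, the limit is thus the span of the $k$ lowest Fourier modes. For even $k$, the principal subspaces form a periodic orbit, on which the last feature travels around the cycle as a wave.

**Small perturbations.** The next statement applies to the test matrices of Tang et al. when the weight on the permutation is sufficiently close to one.

**Corollary 6.** *Suppose $S$ satisfies Assumption 1 and has an even cycle. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\|P-S\|<\delta$, then with probability at least $1-\varepsilon$ the solution of (1) has $f(\Phi_t)\ge k-\varepsilon$ for all large $t$.*

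## 5. Comparison with bidirectional self-predictive learning

The bidirectional dynamics of Tang et al. are

$$
\dot\Phi=(I-\Phi\Phi^T)P\tilde\Phi\tilde\Phi^TP^T\Phi,\qquad
\dot{\tilde\Phi}=(I-\tilde\Phi\tilde\Phi^T)P^T\Phi\Phi^TP\tilde\Phi. \tag{2}
$$

They increase the objective $\tilde f=\|\Phi^TP\tilde\Phi\|^2$.

**Theorem 7.** *Let $P=S$, and let $\Phi_0,\tilde\Phi_0$ be independent and uniform. Under (2), $\tilde f\to k$ almost surely. Yet at every time, each of $\Phi_t$ and $\tilde\Phi_t$ is uniformly distributed. On an $n$-cycle with $n\ge3$, $\mathbb E f(\Phi_t)\le k^2/n$ for all $t$.*

With two representations, perfect prediction only requires $\operatorname{span}\Phi=P\operatorname{span}\tilde\Phi$, and every subspace has such a partner. With one representation, it requires invariance. This complements the example of Tang et al. in which two representations do better than one.

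## 6. Prior Work

**Convergence of self-predictive learning.** Tang et al. (2023) proved monotonicity for symmetric $P$. The closest global result that we know is reported by Senge (2026, §10.37.5), also for symmetric $P$. There the signs of the predictor's eigenvalues are conserved, and a nonsingular initial predictor leads to an invariant subspace. Voelcker et al. (2024) study local instability for real-diagonalizable matrices. Khetarpal et al. (2024) treat action-conditional prediction under symmetry. Dai et al. (2026) prove convergence of exact updates for a positive self-adjoint operator. None of these covers a permutation with a cycle longer than two. Bagatella et al. (2025) relax symmetry by working with different losses.

**Koopman invariant subspaces.** Ruiz-Morales et al. (2025) show that Koopman-invariant functions minimize an idealized latent prediction loss. Our question is whether the semi-gradient dynamics reach a minimizer.

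**Pursuit and consensus.** The ring picture in Section 3.1 is a directed instance of Grassmannian consensus (Sarlette and Sepulchre, 2009). Stable twisted states are familiar from rings of oscillators (Wiley et al., 2006). The critical-point equation $[S,\Omega]=0$ is a discrete conservation of momentum, of the kind studied by Moser and Veselov (1991).

**Tools.** Removing the drift along a symmetry group is standard in equivariant dynamics (Krupa, 1990). We use the gradient inequality of Łojasiewicz (1965) and the saddle-avoidance theorem of Lee et al. (2019). Our treatment of degenerate points adapts the asymptotic integration method of Levinson (1948).

## 7. Conclusion

On deterministic chains, self-predictive learning finds a closed linear model of part of the dynamics, up to at most one feature direction. Which part it finds depends on the initialization. Sufficient laziness restores a preference for slow features.

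Two cases remain open. For permutations outside Assumption 1, we prove $\lim f\ge k-1$ but do not exclude the limit $k-1$. For $0<\alpha\le1/2$, Theorem 1 applies, but we have not classified the attractors.

# Appendices

## A. Local formulas and proof of Theorem 1

Multiplying $P$ by a scalar $s$ multiplies both $f$ and the vector field (1) by $s^2$. We may therefore take $P=cI+S$.

### A.1 Local formulas

Complete $\Phi$ to an orthogonal matrix $[\Phi,\Psi]$, and write $P=\begin{pmatrix}M&B\\C&D\end{pmatrix}$ in this basis. Nearby subspaces have the frames

$$
\Phi_X=(\Phi+\Psi X)(I+X^TX)^{-1/2}.
$$

Expanding in $X$ gives

$$
\begin{aligned}
f(\Phi_X)&=f(\Phi)+2\langle X,CM^T+B^TM\rangle+q(X)+O(\|X\|^3),\\
q(X)&=\|BX+X^TC\|^2+2\langle XM,DX\rangle-\|XM\|^2-\|XM^T\|^2 .
\end{aligned}\tag{3}
$$

If $V$ is invariant, then $B=C=0$ and $M,D$ are normal. Diagonalizing them unitarily shows that the eigenvalues of $q$ are

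$$
2\big[c(\cos\theta'-\cos\theta)+\cos(\theta-\theta')-1\big], \tag{4}
$$

where $e^{i\theta}$ and $e^{i\theta'}$ range over the eigenvalues of $S$ on $V$ and on $V^\perp$, respectively.

### A.2 Proof of Theorem 1

**Monotonicity.** The matrix $\Omega$ is skew, and $(I-\Pi)\Omega\Pi=(I-\Pi)P\Pi P^T\Pi$. Hence (1) gives $\dot\Pi=[\Omega,\Pi]$.

Put $H=S\Pi S^T+S^T\Pi S+c(S+S^T)$. For skew $K$, the derivative of $f$ in the direction $[K,\Pi]$ is $\operatorname{tr}([K,\Pi]H)=\langle K,\Gamma\rangle$, where

$$
\Gamma=[H,\Pi]=\Omega-S^T\Omega S .
$$

Since $\Gamma$ is off-diagonal with respect to $V\oplus V^\perp$, we have $\|\nabla f\|=\|\Gamma\|$. The matrices $\Omega$ and $S^T\Omega S$ have equal norms, so

$$
\dot f=\langle\Omega,\Gamma\rangle=\tfrac12\|\Gamma\|^2=\tfrac12\|[S,\Omega]\|^2=\tfrac12\|\nabla f\|^2. \tag{5}
$$

**Convergence in a rotating frame.** Let $f_\infty=\lim f$. The function $f$ is analytic on a compact manifold. The Łojasiewicz inequality therefore gives $\eta>0$ and $\vartheta\in(0,1)$ such that $\|\nabla f\|\ge\eta|f-f_\infty|^\vartheta$ near the level set $\{f=f_\infty\}$. At late times, while $f<f_\infty$,

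$$
-\tfrac d{dt}(f_\infty-f)^{1-\vartheta}\ge\tfrac12(1-\vartheta)\eta\,\|\nabla f\| .
$$

Thus $\int_0^\infty\|\Gamma\|\,dt<\infty$.

Let $\bar\Omega$ be the orthogonal projection of $\Omega$ onto the skew matrices commuting with $S$. These matrices form the kernel of $K\mapsto K-S^TKS$, so $\|\Omega-\bar\Omega\|=O(\|\Gamma\|)$.

Define $g_t$ by $\dot g=\bar\Omega(\Pi_t)g$ and $g_0=I$. It is orthogonal and commutes with $S$. Conjugation by such matrices preserves $f$ and commutes with the maps $\Omega$ and $\bar\Omega$. Hence $\hat\Pi_t=g_t^T\Pi_tg_t$ solves the autonomous *reduced equation*

$$
\dot{\hat\Pi}=F(\hat\Pi),\qquad F(\Pi)=[\Omega-\bar\Omega,\Pi],\qquad \hat\Pi_0=\Pi_0. \tag{6}
$$

Its speed is integrable, so it converges. The limit has $\Gamma=0$, since $\|\Gamma\|$ is integrable.

**Strict saddles.** The field $F$ vanishes at every critical point and satisfies $\langle\nabla f,F\rangle=\frac12\|\nabla f\|^2$. At a critical point with Hessian $\mathcal H$, the quadratic terms of this identity give

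$$
\langle\mathcal H\xi,DF\,\xi\rangle=\tfrac12\|\mathcal H\xi\|^2.
$$

Suppose $\mathcal H$ has a positive eigenvalue, and let $\lambda$ be the smallest one. Along $\dot\xi=DF\,\xi$,

$$
\tfrac d{dt}\langle\xi,\mathcal H\xi\rangle=\|\mathcal H\xi\|^2\ge\lambda\langle\xi,\mathcal H\xi\rangle .
$$

Some solution therefore grows exponentially, and $DF$ has an eigenvalue with positive real part.

For a $C^1$ diffeomorphism, the points whose orbits converge to a fixed point with a multiplier of modulus above one form a null set (Lee et al., 2019, Theorem 2). Applying this to the time-one map of (6) completes the proof. ∎

## B. Proof of Lemma 2

Let $P=S$ and let $\Pi$ be second-order critical. Write $\Pi'=P\Pi P^T$ and $V'=PV$, so that $\Omega=[\Pi',\Pi]$.

Decompose $\mathbb R^n$ orthogonally into minimal subspaces invariant under both $P$ and $\Pi$. We call them *blocks*. A block is *inner* if it lies in $V$, *outer* if it lies in $V^\perp$, and *split* otherwise. The restriction of $\Pi$ to any sum of blocks is second-order critical there. By minimality, a symmetric operator on a block that commutes with $P$ and $\Pi$ is scalar.

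### B.1 Moving $V$ while holding $PV$ fixed

Work on any sum of blocks. Let $\mathfrak z$ be the space of skew matrices $Z$ with $ZP=PZ$ and $Z\Pi=(I-\Pi)Z$. By (5), $\Omega\in\mathfrak z$.

**Lemma 8.** *Choose $Z_0\in\mathfrak z$ with $\Omega\in\mathbb RZ_0$, and let $\mathfrak g$ be the space of skew matrices commuting with $Z_0$. Every $\Delta\in\mathfrak g$ orthogonal to $\mathfrak g\cap\mathfrak z$ satisfies*

$$
h(\Delta):=\frac{d^2}{ds^2}\Big|_{s=0}\operatorname{tr}\big(e^{s\Delta}\Pi e^{-s\Delta}\Pi'\big)\le0 .
$$

*Proof.* We have $h(\Delta)=h(\Delta,\Delta)$ for the bilinear form

$$
h(\Delta_1,\Delta_2)=\operatorname{tr}([\Delta_1,[\Delta_2,\Pi]]\Pi')=-\operatorname{tr}([\Delta_2,\Pi][\Delta_1,\Pi']).
$$

This form is symmetric on $\mathfrak g$, because $h(\Delta_1,\Delta_2)-h(\Delta_2,\Delta_1)=-\operatorname{tr}(\Delta_1[\Delta_2,\Omega])=0$. Its kernel contains the space $\mathfrak k$ of elements of $\mathfrak g$ that commute with $\Pi$.

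For $K\in\mathfrak g$, put $K'=PKP^T\in\mathfrak g$. The second derivative of $f(e^{sK}\Pi e^{-sK})$ at zero is

$$
h(K,K)-2h(K',K)+h(K',K')=h(K-K').
$$

So $h\le0$ on the subspace $\{K-K':K\in\mathfrak g\}+\mathfrak k$.

Conjugation by $P$ and conjugation by $2\Pi-I$ both act orthogonally on $\mathfrak g$. The orthogonal complement of this subspace in $\mathfrak g$ therefore consists of the elements fixed by the first conjugation and negated by the second. That is $\mathfrak g\cap\mathfrak z$. ∎

### B.2 Split blocks have dimension two or four

Fix a split block. Suppose first that $\mathfrak z=0$ on it. Then $\Pi$ and $\Pi'$ commute. They are distinct, since otherwise $\Pi$ would commute with $P$ and be scalar. They have equal rank, so there are unit vectors $v\in V\cap V'^\perp$ and $w\in V'\cap V^\perp$. The matrix $w\wedge v:=wv^T-vw^T$ has $h=2$, contradicting Lemma 8 with $Z_0=0$.

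We can thus choose $Z_0\ne0$ with $\Omega=\sigma Z_0$ and $\sigma\ge0$. The matrix $Z_0^2$ is scalar, and we normalize it to $-I$. Identify the block with $\mathbb C^m$, so that $Z_0=i$ and $V=\mathbb R^m$. Then $P$ is a unitary matrix $R=A+iC$, with real form $\begin{pmatrix}A&-C\\C&A\end{pmatrix}$.

The symmetric unitary matrix $R^TR$ is diagonal in a suitable real orthonormal basis, say $R^TR=\operatorname{diag}(e^{2i\theta_j})$ with $\theta_j\in[0,\pi)$. The matrix $W=R\operatorname{diag}(e^{-i\theta_j})$ is unitary and satisfies $W^TW=I$, so it is real. Hence

$$
R=W\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_m}),\qquad W\in O(m). \tag{7}
$$

The lower left block of $\Omega$ is $CA^T=\sigma I$. Thus $\sin2\theta_j=2\sigma$ for all $j$. In particular $\theta_j\in[0,\pi/2]$, and the numbers $\cos2\theta_j$ agree up to sign.

If $Z\in\mathfrak g\cap\mathfrak z$, then $ZZ_0$ is symmetric and commutes with $P$ and $\Pi$. So $\mathfrak g\cap\mathfrak z=\mathbb RZ_0$. For $\Delta=iW\operatorname{diag}(t_j)W^T$, the trace in Lemma 8 equals $\sum_j\cos^2(\theta_j-st_j)$. The lemma yields

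$$
\sum_j t_j^2\cos2\theta_j\ge0\quad\text{whenever}\quad\sum_jt_j=0. \tag{8}
$$

Suppose $m\ge2$. There are two cases.

- If all angles are equal, minimality forces $W$ to have no proper nonzero real invariant subspace. Then $m=2$ and $\det W=1$.
- Otherwise $\cos2\theta_j$ takes both signs. By (8), exactly one is negative. Giving that index the weight $m-1$ and all others the weight $-1$ gives $(m-1)^2\le m-1$. Again $m=2$.

For any matrix (7) with $m=2$ and $\det W=1$, the direction $X=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ commutes with $W$. Formula (3) gives

$$
q(X)=\|CX+XC\|^2-\|AX-XA\|^2=8\sin^2\!\Big(\frac{\theta_1+\theta_2}2\Big)\cos(\theta_1-\theta_2). \tag{9}
$$

On a split block the angles are not both zero, so (9) is positive unless they are $0$ and $\pi/2$. In that case $\Omega=0$. Replacing $Z_0$ by $-Z_0$ then conjugates $R$ and changes the sign of $\det W$.

Only two forms remain.

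- A *line block* has $m=1$ and $A=a\in(-1,1)$.
- A *plane block* has $m=2$, angles $(\theta,\pi/2-\theta)$ with $0\le\theta<\pi/4$, and a reflection $W$. By minimality, $W$ is not diagonal.

For a plane block, put $a=\operatorname{tr}A=W_{11}(\cos\theta-\sin\theta)\in(-1,1)$. Then $\operatorname{tr}R=(1-i)a$ and $\det R=-i$. Writing $a=\sqrt2\cos\varphi$, the eigenvalues of $R$ are

$$
e^{-i\pi/4\pm i\varphi},\qquad \pi/4<\varphi<3\pi/4. \tag{10}
$$

Neither form has an eigenvalue $\pm1$.

### B.3 Interaction between blocks

Take a split block and an outer block whose eigenvalues have real part $b$. Let $x$ be a unit vector in the outer block, and let $v\in\mathbb R^m$ be a unit vector in the split block. By (3),

$$
q(xv^T)=2b\,v^TAv-\|Av\|^2-\|A^Tv\|^2\le0. \tag{11}
$$

The same inequality holds for an inner block. Indeed, $f(I-\Pi)=n-2k+f(\Pi)$, and both diagonal blocks of the real form of $R$ equal $A$.

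The eigenvalue $1$ occurs in an inner or outer block, so we may take $b=1$. For a plane block, choose $v$ with $Wv=v$. Then (11) reads $2\sum_j\cos\theta_j(1-\cos\theta_j)v_j^2\le0$, which forces $\theta=0$. For a line block, (11) reads

$$
a(b-a)\le0, \tag{12}
$$

so $a\le0$.

Call a split block *degenerate* if it is a line block with $a=0$ or a plane block with $\theta=0$. If one exists, then $i$ is an eigenvalue of $S$ or a product of two eigenvalues. Some cycle length is then divisible by four.

**All cycles odd.** Every split block is a line block with $a<0$. The sum of two such blocks would have the form (7) with $W=-I$ and $0<\theta_j<\pi/2$, contradicting (9). So there is at most one. By (12), its $a$ is the least real part of an eigenvalue of $S$, namely $-\cos(\pi/L)$. We obtain type 1 or type 2.

**Some cycle even.** Now $b=-1$ is available in (12). All split blocks are therefore degenerate, and $\Omega=0$.

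Suppose there are two, $E_1$ and $E_2$. Within $E_j$, the spaces $V\cap V'^\perp$ and $V'\cap V^\perp$ are lines. Let $v_j$ and $w_j$ be unit vectors spanning them. The matrices

$$
\Delta=t_1\,w_2\wedge v_1+t_2\,w_1\wedge v_2
$$

have $h(\Delta)=2(t_1^2+t_2^2)$.

The inner product of $\Delta$ with $Z\in\mathfrak z$ depends only on the component $Z_{21}:E_1\to E_2$. This component anticommutes with $\Pi-\Pi'$, so it maps $v_1$ to a multiple of $w_2$. Its kernel is invariant under $P$ and $\Pi$, so by minimality it is determined by that multiple. Orthogonality to $\mathfrak z$ thus imposes at most one linear condition on $(t_1,t_2)$. This contradicts Lemma 8 with $Z_0=0$.

Hence there is at most one split block. If there is one, then $f=k-1$. ∎

## C. Proof of Theorem 3

Theorem 1 and Lemma 2 give $\lim f\ge k-1$ almost surely. The main remaining task is to show, under Assumption 1, that almost no solution of (6) converges to a point of type 3.

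### C.1 Convergence to a degenerate point forces exponential decay

Suppose $\hat\Pi_t\to\Pi_*$ with $\Pi_*$ of type 3. Since $c=0$, equation (1) is $\dot\Phi=\Omega\Phi$. Evolve a complementary frame by $\dot\Psi=\Omega\Psi$. It also solves (1), because $\Omega(I-\Pi)=\Omega(\Pi)$.

The curve $g_t^T[\Phi_t,\Psi_t]$ has finite length by Appendix A.2. So $M_t$ and $D_t=\Psi_t^TP\Psi_t$ converge and have integrable derivatives. Their limits are orthogonally similar to $A\oplus P_{\rm in}$ and $A\oplus P_{\rm out}$. Here $A$ comes from the unique degenerate block, and $P_{\rm in},P_{\rm out}$ are the restrictions of $P$ to the inner and outer blocks.

Jacobi's identity for an orthogonal matrix gives $\det M_t=\det P\det D_t$. The split block has determinant one. We can therefore define

$$
u_t=\det P_{\rm in}\det M_t=\det P_{\rm out}\det D_t .
$$

**The slow rate of one Fourier component.** Let $\mu$ be a simple eigenvalue of $P$ that does not belong to the split block, and let $P^T\chi=\mu\chi$. The vector $\chi$ lies in the complexification of an inner or outer block. Suppose the block is outer; otherwise use $\Psi,D$ in place of $\Phi,M$.

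The vector $y_t=\Phi_t^T\chi$ satisfies

$$
\dot y=N(M_t)y,\qquad N(M)=M(\mu I-M^T). \tag{13}
$$

By simplicity, $g_t$ multiplies $\chi$ by a phase. Hence $\|y_t\|=\|\hat\Pi_t\chi\|\to0$.

For a line block, $A=0$. For a plane block, $A$ has rank one, trace $a$, and $\operatorname{tr}AA^T=1$. The eigenvalues of $N(M_\infty)$ are therefore:

- a simple zero;
- $a\mu-1$, in the plane case only;
- $\mu\lambda-1$, for each eigenvalue $\lambda$ of $P_{\rm in}$.

Here $\lambda\ne\bar\mu$ by simplicity, so all eigenvalues but the zero have negative real part. By (10), only finitely many values can occur for a given $P$. Fix $\gamma>0$, depending only on $P$, such that these real parts are below $-3\gamma$.

Let $\kappa_t$ be the eigenvalue of $N(M_t)$ near zero. Divide $\det N(M_t)=\det M_t\det(\mu I-M_t)$ by the product of the other eigenvalues. This gives $\kappa_t=u_tr_t$, where $r_t$ is a smooth function of $M_t$ with limit

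$$
r_\infty=\mu\quad\text{(line block)},\qquad
r_\infty=\frac{\mu(\mu-a)}{a\mu-1}=-\frac{(\mu-a)^2}{|a\mu-1|^2}\quad\text{(plane block)}. \tag{14}
$$

**A dichotomy.** We claim that

$$
\|y_t\|=O(e^{-\gamma t})\qquad\text{or}\qquad\int^t u_s\operatorname{Re}r_s\,ds\to-\infty. \tag{15}
$$

Separate the eigenvalue $\kappa_t$ from the rest by a change of basis depending smoothly on $M_t$. Write $y=(z,w)$ in that basis, with $z$ scalar. In a suitable fixed Hermitian norm, at late times,

$$
|\dot z-\kappa z|\le\epsilon(t)(|z|+|w|),\qquad
\tfrac d{dt}|w|\le-2\gamma|w|+\epsilon(t)(|z|+|w|),
$$

where $\epsilon(t)=O(\|\dot M_t\|)$ is integrable and $|\kappa_t|\le\gamma$.

If $|z|\le|w|$ at all late times, the first alternative follows. Otherwise choose a late time $t_0$ with $|z|>|w|$, and multiply $(z,w)$ by $\exp(-\int_{t_0}^t\kappa)$. By Grönwall's inequality, the sum of the two rescaled norms is at most $2|z(t_0)|\exp(2\int_{t_0}^\infty\epsilon)$. For $t_0$ large enough, the rescaled $z$ therefore stays within $|z(t_0)|/2$ of $z(t_0)$. Since $z\to0$, the second alternative follows.

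**Two components with opposite rates.** For a line block, $\operatorname{Re}r_\infty=\operatorname{Re}\mu$. For a plane block and $\mu=e^{\pm i\beta}$ with $\beta\in[0,\pi]$, the sign of $\operatorname{Re}r_\infty$ is that of

$$
\sin^2\beta-(\cos\beta-a)^2=2\big(\cos\varphi-\cos(\beta+\tfrac\pi4)\big)\big(\cos(\beta-\tfrac\pi4)-\cos\varphi\big).
$$

This is positive for $|\beta-\varphi|<\pi/4$ and negative for $|\beta-\varphi|>\pi/4$. The two negative arcs of the full circle have total length $\pi$.

For both kinds of block, each sign thus holds on some open quarter circle, and the zeros are exactly the eigenvalues of the block. Assumption 1 now supplies simple eigenvalues $\mu_+,\mu_-$ with opposite signs. Its second case admits no degenerate block, and its third case applies directly. For a single cycle of length divisible by four, take $(\mu_+,\mu_-)=(1,-1)$ for a line block and $(i,1)$ for a plane block.

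Suppose both corresponding integrals $I_\pm(t)=\int_{t_0}^tu_s\operatorname{Re}r_s^\pm\,ds$ tend to $-\infty$. The ratio $\rho=\operatorname{Re}r^-/\operatorname{Re}r^+$ has bounded variation and a limit $\rho_\infty<0$. Choose $t_0$ so that its remaining variation is less than $|\rho_\infty|/2$. There are arbitrarily large times with $-I_+(t)=\max_{[t_0,t]}|I_+|$. At those times,

$$
I_-(t)=\rho(t)I_+(t)-\int_{t_0}^tI_+\,d\rho>0,
$$

a contradiction.

So the first alternative in (15) holds for $\mu_+$ or $\mu_-$. For the corresponding eigenvector,

$$
\|(\hat\Pi_t-\Pi_*)\chi\|=O(e^{-\gamma t}). \tag{16}
$$

### C.2 Exponential decay of a neutral coordinate has probability zero

**Lemma 9.** *Let $F$ be a $C^1$ vector field near $0\in\mathbb R^d$ with $F(0)=0$. Let $\zeta\ne0$ be a linear functional with $\zeta\circ DF(0)=0$, and let $\gamma>0$. There is a neighborhood $U$ of $0$ such that the points whose forward orbits remain in $U$ and satisfy $\zeta(x_t)=O(e^{-\gamma t})$ form a null set.*

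*Proof.* Split $\mathbb R^d=E^{cu}\oplus E^s$ into the center-unstable and stable subspaces of $DF(0)$. The functional $\zeta$ vanishes on $E^s$.

Choose a small $\epsilon>0$ with $3d\epsilon<\gamma$. Choose an inner product making the two subspaces orthogonal, with

$$
\langle p,DF(0)p\rangle\ge-\epsilon|p|^2\ \text{ on }E^{cu},\qquad
\langle s,DF(0)s\rangle\le-6\epsilon|s|^2\ \text{ on }E^s .
$$

Let $U$ be a closed ball on which $DF$ is within $\epsilon$ of $DF(0)$ in operator norm.

Let $(p,s)$ be the difference of two orbits in $U$. While $|s|\le|p|$, we have $\frac d{dt}|p|\ge-3\epsilon|p|$. When $|s|=|p|$, we have $\frac d{dt}|s|\le-4\epsilon|s|$. So if $s(0)=0$, the inequality $|s|\le|p|$ persists, and $|p(t)|\ge e^{-3\epsilon t}|p(0)|$.

Fix an integer $j$ and a translate of $E^{cu}$. Consider the points of this translate whose orbits remain in $U$ and satisfy $|\zeta(x_t)|\le je^{-\gamma t}$ for all $t\ge0$. The map sending such a point to the $E^{cu}$ component of $x_t$ has an $e^{3\epsilon t}$-Lipschitz inverse. Its image lies in a slab of volume $O(e^{-\gamma t})$. These points therefore have volume $O(e^{(3d\epsilon-\gamma)t})$ within the translate, for every $t$, and so have volume zero. Fubini's theorem and a union over $j$ finish the proof. ∎

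Fix a simple eigenvalue $\mu$ with eigenvector $\chi$, and a point $\Pi_*$ of type 3 for which $\chi$ is outer. In the chart of Appendix A.1 at $\Pi_*$, put $\ell(X)=X^T\Psi_*^T\chi$. Near zero, $\|\ell(X)\|$ is comparable to $\|\Phi_X^T\chi\|$.

Lift (6) to frames by $\dot{\hat\Phi}=(\Omega-\bar\Omega)\hat\Phi$. By simplicity, $\bar\Omega\chi=i\omega\chi$ for a real function $\omega$. This function vanishes at $\Pi_*$, since $\Omega(\Pi_*)=0$. As in (13), the vector $\hat y=\hat\Phi^T\chi$ satisfies $\dot{\hat y}=(N(M)+i\omega I)\hat y$. Linearizing at $\Phi_*$ gives

$$
\ell\circ DF=N(M_*)\,\ell .
$$

Let $v\ne0$ satisfy $v^TN(M_*)=0$. The functional $v^T\ell$ is nonzero because $\Psi_*^T\chi\neq0$. Its real or imaginary part is therefore a functional $\zeta$ as in Lemma 9.

Countably many of the resulting neighborhoods have interiors covering all such points $\Pi_*$. An orbit that converges to one of these points and satisfies (16) lies, at some integer time, in one of the corresponding null sets. Flow maps preserve null sets, so the initial points of these orbits form a null set.

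The inner case follows by replacing $\Pi$ with $I-\Pi$, and there are finitely many $\mu$. Hence limits of type 3 have probability zero.

### C.3 Completing the proof

**Exponential convergence.** At an invariant subspace, (3) becomes $q(X)=-\|DX-XM\|^2$. Its kernel consists exactly of those $X$ whose graphs are invariant. Thus $k-f$ vanishes on a linear subspace of the chart and is nondegenerate transversally to it. It follows that $\|\nabla f\|^2\ge\eta(k-f)$ nearby, for some $\eta>0$.

By (5), $k-f$ decays exponentially on every orbit with a limit of type 1. Since $\|\dot\Phi\|=\|CM^T\|\le\|C\|=\sqrt{k-f}$, the frame $\Phi_t$ itself converges exponentially.

**The rotating outcome.** Suppose all cycles are odd and $L\ge3$. Points of type 2 exist for every $1\le k<n$. Indeed, the orthogonal complement of the rotation plane contains a fixed line, so it has invariant subspaces of every dimension up to $n-2$.

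These points lie in the open set $\{f>k-1,\ \det M<0\}$. The set is forward invariant, because a singular contraction $M$ has $\|M\|^2\le k-1$. Every exact model has $\det M=1$, as $-1$ is not an eigenvalue of $S$. So almost every orbit in this open set has a limit of type 2. At such a limit, $\|CM^T\|=\sin(\pi/L)\cos(\pi/L)$. ∎

**Most permutations satisfy Assumption 1.** If the longest cycle is unique, the primitive $L$-th roots of unity are simple eigenvalues. By inclusion–exclusion, an open quarter circle contains at least $\phi(L)/4-2^{\omega(L)}$ of them. Here $\phi$ is Euler's function and $\omega(L)$ counts distinct prime factors. This bound is positive for all large $L$.

For a uniform permutation, $L\to\infty$ in probability. The probability that two cycles share a length of at least $j$ is at most $\sum_{l\ge j}1/(2l^2)$. So the longest cycle is unique and large with probability $1-o(1)$.

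## D. Proof of Theorem 5

Take $P=cI+S$ with $c>1$. By Theorem 1, it suffices to show that every second-order critical point is principal.

**The predictor is normal.** Put $A=M-cI$. It is a contraction, so $M$ is invertible. Orthogonality of $S$ gives

$$
C^TC=I-A^TA,\qquad BB^T=I-AA^T,\qquad (D-cI)B^T=-CA^T .
$$

Criticality gives $B^TM=-CM^T$, and hence $M^TBB^TM=MC^TCM^T$. On expanding, the terms linear in $c$ cancel and leave

$$
p(AA^T)=p(A^TA),\qquad p(t)=(1+c^2)t-t^2 .
$$

The polynomial $p$ is injective on $[0,1]$, so $A$ is normal. The same relations give

$$
B=-M^{-T}MC^T,\qquad (D-cI)C=CA^TMM^{-T}.
$$

**Split blocks are line blocks.** Decompose $\mathbb R^k$ orthogonally into lines and planes $U$ on which $A$ acts as a real or a non-real scalar $a$, respectively. If $|a|=1$, then $\Phi U$ is inner. Otherwise put $\sigma=\sqrt{1-|a|^2}$ and $\nu=c+a$. The space $\Phi U\oplus\Psi CU$ is invariant, and on it

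$$
P=\begin{pmatrix}\nu&-\sigma\nu/\bar\nu\\ \sigma&c+\bar a\nu/\bar\nu\end{pmatrix}.
$$

These spaces are mutually orthogonal. Their joint complement lies in $V^\perp$ and decomposes into outer blocks.

If $U$ is a plane, let $X$ be multiplication by a complex number $x$ with $x^2=-\bar\nu/\nu$. The first term of $q$ in (3) is $8\sigma^2$. The other terms cancel, because $\operatorname{Re}(c\bar\nu+\bar a\nu)=|\nu|^2$. This contradicts $q\le0$.

Hence every block is an eigenline or a rotation plane of $S$, and $\Pi$ commutes with $S+S^T$.

**The blocks are ordered.** Suppose $V$ is not principal. Then there are unit vectors $v\in V$ and $x\in V^\perp$ lying in blocks with angles $\theta$ and $\theta'$, where $0\le\theta'<\theta\le\pi$. Put $a=\cos\theta$ and $a'=\cos\theta'$. By (3),

$$
\tfrac12q(xv^T)=(c+a)(a'-a)+(1-a'^2)\,\mathbf 1\{x\text{ split}\}-(1-a^2)\,\mathbf 1\{v\text{ inner}\}.
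$$

This is positive if $v$ is in a split block. If $v$ is inner and $x$ is split, it equals $(a'-a)(c-a')>0$. If $v$ is inner and $x$ is outer, apply (4) on the sum of their blocks. It gives the eigenvalue

$$
4\sin\frac{\theta-\theta'}2\Big(c\sin\frac{\theta+\theta'}2-\sin\frac{\theta-\theta'}2\Big)>0 .
$$

Each case contradicts $q\le0$.

**Sharpness.** Let $c<1$, and let $V$ be the Fourier plane of the $n$-cycle with $\theta=2\pi/n$. It is not principal, since it omits the constants. The expression (4) is negative when $\cos\theta'<\cos\theta$. For the only other case, $\theta'=0$, it equals $2(c-1)(1-\cos\theta)<0$. So $V$ is a nondegenerate local maximum, and by (5) it attracts an open set. ∎

## E. Remaining proofs

**Proof of Corollary 4.** The spectrum of a cycle is simple, so (4) with $c=0$ is negative at every invariant subspace. Asymptotic stability follows from (5).

For even $n$, label the states along the cycle and let $T=\operatorname{diag}((-1)^x)$. Then $TST=-S$. Equation (1) is unchanged by $P\mapsto-P$, so $T$ maps solutions to solutions. It preserves the law of $\Phi_0$ and exchanges the frequencies $\theta$ and $\pi-\theta$. ∎

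**Proof of Corollary 6.** Write $f_S$ for the trace objective of $S$. By Sard's theorem, it has a regular value $b\in(k-\varepsilon/2,k)$. By (5) and compactness, the set $\{f_S>b\}$ is forward invariant for every $P$ close enough to $S$.

By Theorem 3, there is a compact set of initializations, of probability at least $1-\varepsilon$, that the flow of $S$ carries into this open set by a common finite time. By continuous dependence, the same holds for all nearby $P$. Finally, take $\delta$ small enough that $|f-f_S|<\varepsilon/2$ everywhere. ∎

**Proof of Theorem 7.** With $\Xi=S\tilde\Phi$, equation (2) becomes

$$
\dot\Phi=(I-\Phi\Phi^T)\Xi\Xi^T\Phi,\qquad \dot\Xi=(I-\Xi\Xi^T)\Phi\Phi^T\Xi .
$$

This system and its initial law are invariant under multiplying both frames on the left by any orthogonal matrix. So $\Phi_t$, $\Xi_t$ and $\tilde\Phi_t$ are each uniform.

The matrix $G=\Phi^T\Xi$ satisfies $\dot G=2G(I-G^TG)$. Its singular values follow $\dot s=2s(1-s^2)$ and are almost surely nonzero initially. Hence $\tilde f=\|G\|^2\to k$.

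On a cycle, $f=\sum_{x,y}\Pi_{xy}\Pi_{x+1,y+1}$. For $n\ge3$ and $x\ne y$, the sets $\{x,y\}$ and $\{x+1,y+1\}$ differ. Changing the sign of one coordinate then shows that the corresponding term has mean zero. The diagonal entries of $\Pi$ are exchangeable and sum to $k$, so $\mathbb E\,\Pi_{11}\Pi_{22}\le k^2/n^2$. Summing over $x$ gives $\mathbb Ef\le k^2/n$. ∎
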